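\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{From $p$-additive games to elastic concave-convex costs: reaching every core-allocation through a population monotonic scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meca, Guardiola and Toledo proved that $p$-additive games are totally balanced and that their proportional allocation is reached through a population monotonic allocation scheme (pmas). We extend this conclusion to the whole core and determine exactly the cost functions for which the extension holds. Let the cost of a coalition be a function $f$ of the sum of its members' nonnegative weights, where $f(0)=0$ and $f$ is bounded on compact subsets of $(0,\infty)$. We prove that three conditions are equivalent: every such game has a nonempty core, all of which is reached through pmas; the core of every such game is the core of a concave game; $f(t)/t$ is nonincreasing and $f$ is first concave and then convex, either part being possibly absent. These conditions hold for $p$-additive games for every $p\neq 0$. Under them, the scheme has a closed formula and core membership is decided by sorting the players. Sufficiency follows from a theorem on general TU games which contains the known extension theorems for convex games, three-player games and total clan games.

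\textbf{Key words:} $p$-additive games, single-attribute games, population monotonic allocation schemes, core, temporary discounts.

\textbf{2020 AMS Subject classification:} 91A12, 90B05
\end{abstract}

\section{Introduction}

This paper determines the cost functions of one additive attribute for which stable allocations always exist and all of them are reached through population monotonic allocation schemes (pmas). They are the functions with nonincreasing average cost and U-shaped marginal cost. The power functions that define $p$-additive games are the special cases in which one arm of the U is missing.

Meca et al. (2007) introduce $p$-additive games as a common generalization of the inventory cost games of Meca et al. (2004) and of certain games with temporary discounts. Their main result is that these games are totally balanced for all $p\neq 0$, with a proportional allocation, the modified SOC-rule, that is reached through a pmas. They also show that for $p<0$ the games are not concave, nor even permutationally concave, once there are three non-null players. The proportional rule is known to give a pmas whenever the cost function is \emph{elastic}, that is, has nonincreasing average cost; see \"{O}zen et al. (2011), Karsten et al. (2017) and, for the related average monotonic games, Izquierdo and Rafels (2001). These statements on pmas concern a single point of the core.

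The whole core is known to be reached through pmas in convex games and in totally balanced three-player games (Sprumont, 1990), in total clan games (Voorneveld et al., 2002), and in the assignment games that admit a pmas (Solymosi, 2022). Relaxations of convexity need not preserve this property. For instance, a balanced $3$-distant convex game may have no pmas at all, since its subgames may have empty cores (Bando et al., 2026, Example 3). The PMAS-extendability of Get\'{a}n et al. (2014), which characterizes convexity, is a different notion, concerning the extension of schemes from subgames.

Our main result, Theorem \ref{main}, assumes only that the cost function $f$ vanishes at $0$ and is bounded on compact subsets of $(0,\infty)$. It states that all games generated by $f$ have a nonempty core that is entirely reached through pmas if and only if $f$ is elastic and concave-convex. This happens if and only if the core of each of these games is the core of a concave game, although the games themselves need not be concave. For every other elastic function, both properties fail with four players. Thus the pmas theorem of Meca et al. (2007) holds with a stronger conclusion and for a larger family of functions, and this family cannot be enlarged. Their axiomatizations of the modified SOC-rule are not our subject.

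The paper proceeds as follows. Section \ref{preli} fixes the notation. Section \ref{inv} shows how functions other than powers arise from temporary discounts. In section \ref{ushape} we isolate a condition on general TU games and construct, under it, a pmas through any given core-allocation. Section \ref{single} contains the characterization and its consequences for $p$-additive games. Section \ref{scheme} gives the closed formula, the core test, and examples on the role of each hypothesis.

\section{\label{preli}Preliminaries}

A cost game $(N,c)$ consists of a player set $N=\{1,\dots,n\}$ and a real function $c$ on the subsets of $N$ with $c(\varnothing)=0$. Negative values are allowed, so a benefit game $(N,v)$ is treated as the cost game $(N,-v)$, with the signs of all allocations reversed. For $x\in\mathbb{R}^N$ we write $x(S)=\sum_{i\in S}x_i$. When $x$ is clear from the context, the \emph{slack} of $S$ is
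\[
e(S):=c(S)-x(S),
\]
and $S$ is \emph{tight} if $e(S)=0$. The core $C(N,c)$ is the set of vectors $x$ with $e(N)=0$ and $e(S)\geq 0$ for all $S\subseteq N$. A game is \emph{balanced} if its core is nonempty, and \emph{totally balanced} if all its subgames are balanced.

A \emph{pmas} (Sprumont, 1990) is a family of vectors $y^S\in\mathbb{R}^S$, $\varnothing\neq S\subseteq N$, such that $y^S(S)=c(S)$ and $y_i^S\geq y_i^T$ whenever $i\in S\subseteq T$. It \emph{reaches} $x$ if $y^N=x$. Each $y^S$ lies in the core of the subgame on $S$, so a game with a pmas is totally balanced.

A game is \emph{concave} if $c(S\cup T)+c(S\cap T)\leq c(S)+c(T)$ for all $S,T$, and \emph{subadditive} if this holds for disjoint $S,T$. A concave game is balanced and satisfies $c(S)=\max\{x(S):x\in C(N,c)\}$ for all $S$ (Shapley, 1971).

Let $\mathcal{F}$ be the set of functions $f:[0,\infty)\to\mathbb{R}$ with $f(0)=0$ that are bounded on compact subsets of $(0,\infty)$. For $f\in\mathcal{F}$, the class $G(f)$ of \emph{single-attribute games} consists of all games, with any number of players, of the form
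\[
c(S)=f(a(S)),\qquad a\in[0,\infty)^N .
\]
We call $a_i$ the weight of player $i$. The function $f$ is
\begin{itemize}
\item \emph{elastic} if $f(t)/t$ is nonincreasing on $(0,\infty)$;
\item \emph{concave-convex} if there is $\tau\in[0,\infty]$ such that $f$ is concave on $(0,\tau)$ and convex on $(\tau,\infty)$.
\end{itemize}
We do not require $f$ to be monotone, or continuous at $0$ or at $\tau$.

If $f$ is elastic, then $f(s+t)\leq f(s)+f(t)$ for $s,t\geq 0$, and $f$ has finite one-sided limits with
\begin{equation}
f(t-)\geq f(t)\geq f(t+)\qquad\text{for all }t>0. \label{jump}
\end{equation}
Moreover, $y_i^S=a_if(a(S))/a(S)$, read as $0$ when $a(S)=0$, is a pmas. Hence the games in $G(f)$ are subadditive and totally balanced.

A \emph{$p$-additive game}, for $p\neq 0$, has the form $w(S)=a(S)^{1/p}$ with $a\in[0,\infty)^N$, where $w(S)=0$ if $a(S)=0$. As in Meca et al. (2007), it is a benefit game for $0<p<1$ and a cost game for $p\geq 1$ or $p<0$. The modified SOC-rule is the proportional allocation above.

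\section{\label{inv}Inventory games with volume dependent temporary discounts}

In the model of Meca et al. (2007, section 4), firm $j$ has demand $d_j$, holding cost $h_j$, shortage cost $s_j$ and replacement rate $r_j$. They obtain that a coalition $S$ which is offered a unit discount $k$ saves
\[
\frac{k^2\,d(S)^2}{2h_S\sum_{j\in S}d_j\left(1-\frac{d_j}{r_j}\right)\frac{s_j}{h_S+s_j}},\qquad h_S=\min_{j\in S}h_j .
\]
Suppose that the firms differ only in scale, so that $h_j=h$, $s_j=s$ and $d_j/r_j=\rho<1$ for all $j$, and let $k>0$. The saving is then $\kappa\,d(S)$, with $\kappa=k^2(h+s)/(2hs(1-\rho))$. If the supplier makes the offer with a probability $\Lambda(d(S))\in[0,1]$ that depends on total demand, the expected saving is
\begin{equation}
v(S)=\kappa\,d(S)\,\Lambda(d(S)). \label{saving}
\end{equation}

When $\Lambda$ is proportional to demand on $[0,d(N)]$, this is a $\frac12$-additive game. A probability cannot grow linearly forever, and it is natural to consider policies that saturate, such as
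\begin{equation}
\Lambda(t)=\min\{t/t_0,1\}\qquad\text{or}\qquad\Lambda(t)=1-\exp(-t/t_0),\qquad t_0>0. \label{policies}
\end{equation}
The resulting games are in general neither $p$-additive nor convex, because the marginal saving first rises and then falls. In cost terms, the marginal cost is U-shaped. We first study this feature in arbitrary games.

\section{\label{ushape}Games with U-shaped marginal costs}

Consider the following property of a cost game $(N,c)$.

\begin{description}
\item[(U)] For all $R\subseteq S\subseteq N$ and $D\subseteq N\setminus S$,
\[
c(S\cup D)-c(S)\leq\max\{c(R\cup D)-c(R),\ c(N)-c(N\setminus D)\}.
\]
\end{description}

The marginal cost of a group may thus increase with the coalition that it joins, but only up to its marginal cost in the grand coalition.

We begin by checking that (U) covers three familiar classes. The first is the cost version of the almost convex games of N\'{u}\~{n}ez and Rafels (1998), and includes all concave games. For the third, recall from Voorneveld et al. (2002) that a \emph{total clan game} is a monotone benefit game $v$ with a nonempty clan $K\subseteq N$ satisfying two conditions: $v(S)=0$ unless $K\subseteq S$, and for $j\notin K$ the difference $v(S\cup\{j\})-v(S)$ is nonincreasing in $S$ over $K\subseteq S\subseteq N\setminus\{j\}$.

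\begin{proposition}
\label{classes}The game $(N,c)$ satisfies (U) in each of the following cases: (i) all its proper subgames are concave; (ii) it is subadditive and $n\leq 3$; (iii) $v=-c$ is a total clan game.
\end{proposition}

\begin{proof}
The inequality in (U) is trivial if $D=\varnothing$, $R=S$ or $S\cup D=N$, so we exclude these cases.

(i) Concavity of the subgame on $S\cup D$ bounds the left side by the first term of the maximum.

(ii) The sets $D$, $S\setminus R$ and $N\setminus(S\cup D)$ are nonempty, so $R=\varnothing$. Subadditivity gives the bound by the first term.

(iii) If $K\not\subseteq S$, then $v(R)=v(S)=0$, and monotonicity gives the bound by the first term. If $K\subseteq S$, adding the members of $D$ one at a time gives $v(S\cup D)-v(S)\geq v(N)-v(N\setminus D)$.
\end{proof}

Suppose that (U) holds and $x(N)=c(N)$. Given $X,Y\subseteq N$, take $R=X\cap Y$, $S=Y$ and $D=X\setminus Y$, and subtract $x(D)$ from both sides. This yields
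\begin{equation}
e(X\cup Y)-e(Y)\leq\max\{e(X)-e(X\cap Y),\ -e(N\setminus(X\setminus Y))\}. \label{slack}
\end{equation}

For $T\subseteq N$ and $0\leq k\leq n$ put $T_k:=T\cap\{1,\dots,k\}$. For $S\subseteq T$ put
\[
\mu(S,T):=\min\{e(R):S\subseteq R\subseteq T\}.
\]
Minimizing over supersets is a standard operation on submodular functions; Anily and Haviv (2010) apply it to the costs of a queueing game. Here it is applied to the slack, separately in each subgame. The comparison of minimizers in the next proof adapts the lattice argument of Topkis (1978). The point is that the increments of $\mu$ are nonnegative, so that (\ref{slack}) can take the place of submodularity.

\begin{theorem}
\label{extend}Let $(N,c)$ satisfy (U) and let $x\in C(N,c)$. Then
\begin{equation}
y_i^T:=x_i+\mu(T_i,T)-\mu(T_{i-1},T),\qquad i\in T\subseteq N, \label{pmas}
\end{equation}
is a pmas that reaches $x$. In particular, a balanced game satisfying (U) is totally balanced.
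\end{theorem}

\begin{proof}
Since $e\geq 0$ and $e(\varnothing)=e(N)=0$, we have $\mu(\varnothing,T)=0$ and $\mu(S,N)=0$ for all $S$ and $T$. The second identity gives $y^N=x$. The first, together with $\mu(T,T)=e(T)$, gives by telescoping $y^T(T)=x(T)+e(T)=c(T)$.

Let $i\in S\subseteq T$. Choose $X$ attaining $\mu(S_i,S)$ and $Y$ attaining $\mu(T_{i-1},T)$. As $i\in X$,
\[
T_i\subseteq X\cup Y\subseteq T\qquad\text{and}\qquad S_{i-1}\subseteq X\cap Y\subseteq S .
\]
These inclusions, (\ref{slack}) and $e\geq 0$ imply
\begin{align*}
\mu(T_i,T)-\mu(T_{i-1},T)&\leq e(X\cup Y)-e(Y)\\
&\leq\max\{e(X)-e(X\cap Y),\,0\}\\
&\leq\max\{\mu(S_i,S)-\mu(S_{i-1},S),\,0\}\\
&=\mu(S_i,S)-\mu(S_{i-1},S).
\end{align*}
The last equality holds because $\mu$ is nondecreasing in its first argument. Therefore $y_i^T\leq y_i^S$.
\end{proof}

By Proposition \ref{classes}, this contains the extension theorems of Sprumont (1990) and Voorneveld et al. (2002) quoted in the introduction.

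Property (U) also restricts the shape of the core. The next result is a variant of the truncation theorems for relaxed submodular functions (Fujishige, 1984; Frank, 2011), and its proof uses the uncrossing method of that theory.

\begin{theorem}
\label{concave}Let $(N,c)$ be balanced and satisfy (U). Then the game $\widehat{c}(S):=\max\{x(S):x\in C(N,c)\}$ is concave, and $C(N,\widehat{c})=C(N,c)$.
\end{theorem}

\begin{proof}
By definition $C(N,c)\subseteq C(N,\widehat{c})$. The reverse inclusion holds because $\widehat{c}\leq c$ and $\widehat{c}(N)=c(N)$.

Fix $S,T\subseteq N$, and let $x$ maximize $x(S)+x(T)$ over the core. It suffices to prove $x(B)=\widehat{c}(B)$ for $B\in\{S\cap T,S\cup T\}$, since then
\[
\widehat{c}(S\cap T)+\widehat{c}(S\cup T)=x(S)+x(T)\leq\widehat{c}(S)+\widehat{c}(T).
\]
We may assume $\varnothing\neq B\neq N$.

Let $\mathcal{K}$ be the family of complements of the coalitions that are tight at $x$. For tight $X$ and $Y$, (\ref{slack}) gives
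\[
0\leq e(X\cup Y)\leq\max\{-e(X\cap Y),\,-e(N\setminus(X\setminus Y))\}\leq 0 .
\]
Taking complements, for all $K,L\in\mathcal{K}$ we obtain
\begin{equation}
K\cap L\in\mathcal{K},\qquad\text{and at least one of }K\cup L,\ L\setminus K\text{ is in }\mathcal{K}. \label{uncross}
\end{equation}

Let $i\in B$ and $j\notin B$. Player $i$ belongs to more of the two sets $S,T$ than $j$ does. Raising $x_i$ and lowering $x_j$ by the same small amount therefore increases $x(S)+x(T)$, and so must leave the core. Hence some tight coalition contains $i$ but not $j$. Intersecting the complements of these coalitions over $i\in B$, we find a member of $\mathcal{K}$ that contains $j$ and is disjoint from $B$.

Thus $N\setminus B$ is a union of members of $\mathcal{K}$. Choose such a representation with the least sum of cardinalities. Its members are disjoint. Indeed, if two of them, $K$ and $L$, met, then by (\ref{uncross}) we could replace both by $K\cup L$, or replace $L$ by $L\setminus K$, and the sum would decrease.

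Every $z\in C(N,c)$ satisfies $z(K)\geq c(N)-c(N\setminus K)=x(K)$ for $K\in\mathcal{K}$. Summing over the representation gives $z(N\setminus B)\geq x(N\setminus B)$, that is, $z(B)\leq x(B)$.
\end{proof}

\section{\label{single}Single-attribute games}

We can now state the main result.

\begin{theorem}
\label{main}For $f\in\mathcal{F}$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] $f$ is elastic and concave-convex.
\item[(ii)] Every game in $G(f)$ is balanced, and each of its core-allocations is reached through a pmas.
\item[(iii)] The core of every game in $G(f)$ is the core of a concave game.
\end{enumerate}
If $f$ is elastic but not concave-convex, then one game with four players and positive weights violates both (ii) and (iii), and no game with fewer players violates either.
\end{theorem}

The proof rests on three lemmas. The first describes the increments of an elastic concave-convex function. Its part (ii) is used in section \ref{scheme}.

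\begin{lemma}
\label{valley}Let $f\in\mathcal{F}$ be elastic and concave-convex, let $b>0$, and put $\Delta(t):=f(t+b)-f(t)$.
\begin{enumerate}
\item[(i)] If $0\leq r\leq s\leq t$, then $\Delta(s)\leq\max\{\Delta(r),\Delta(t)\}$.
\item[(ii)] If $0\leq q<r<t$ and $\Delta(r)>\Delta(t)$, then $\dfrac{f(r)-f(q)}{r-q}\geq\dfrac{\Delta(r)}{b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Subadditivity gives $\Delta(s)\leq f(b)=\Delta(0)$, which settles the case $r=0$. For $r>0$ it suffices to split $(0,\infty)$ into an initial interval on which $\Delta$ is nonincreasing and a final interval on which it is nondecreasing, either being possibly empty.

If $\tau\in\{0,\infty\}$, then $\Delta$ is monotone on $(0,\infty)$. Otherwise let $J=(\max\{\tau-b,0\},\tau)$. On $J$ both $f(t+b)$ and $-f(t)$ are convex, so $\Delta$ is convex. Thus $J$ splits into an initial interval $J_1$ on which $\Delta$ is nonincreasing and a final interval $J_2$ on which it is nondecreasing.

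If $\tau>b$, then $\Delta$ is nonincreasing on $(0,\tau-b)$ by concavity. Since $f$ is continuous at $\tau-b$, (\ref{jump}) gives $\Delta((\tau-b)-)\geq\Delta(\tau-b)\geq\Delta((\tau-b)+)$. Likewise, $\Delta$ is nondecreasing on $(\tau,\infty)$ by convexity. Since $f$ is continuous at $\tau+b$, (\ref{jump}) gives $\Delta(\tau-)\leq\Delta(\tau)\leq\Delta(\tau+)$. The required intervals are therefore $(0,\tau-b]\cup J_1$ and $J_2\cup[\tau,\infty)$, where $(0,\tau-b]$ is empty if $\tau\leq b$.

(ii) Subtracting a multiple of the identity from $f$ affects neither the hypotheses nor the conclusion. So we may assume $f(r+b)=f(r)$. Then $\Delta(t)<0$, and we must show $f(q)\leq f(r)$. Elasticity gives $f(r)/r\geq f(r)/(r+b)$, so $f(r)\geq 0$. This settles the case $q=0$.

Suppose that $q>0$ and $f(q)>f(r)$. We have $r<\tau$, because $\Delta$ is nondecreasing on $[\tau,\infty)\cap(0,\infty)$. By concavity, $f$ is strictly decreasing on $[r,\tau)$. As $f(r+b)=f(r)$, it follows that $\tau$ is finite. By (\ref{jump}), $f(\tau+)\leq f(\tau)<f(r)$, and so $r+b>\tau$. Convexity on $(\tau,\infty)$ now shows that $f\leq f(r+b)$ on $(\tau,r+b]$, hence on all of $[r,r+b]$, and that $f$ is nondecreasing on $[r+b,\infty)$. Consequently
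\[
f(t)\leq f(\max\{t,r+b\})\leq f(t+b),
\]
which contradicts $\Delta(t)<0$.
\end{proof}

The second lemma is a version, for finite games, of the classical link between stability and decreasing average cost (Sharkey and Telser, 1978). We include a proof because $f$ need not be continuous.

\begin{lemma}
\label{elastic}If $f\in\mathcal{F}$ and every game in $G(f)$ is balanced, then $f$ is elastic.
\end{lemma}

\begin{proof}
Let $0<s<t$. For a large integer $m$, the number $k=\lfloor ms/t\rfloor$ satisfies $1\leq k\leq m-2$, and
\[
u:=\frac{(k+2)t-ms}{3}\in\left[\frac t3,\frac{2t}3\right].
\]
Consider the game with a set $P$ of $m$ players of weight $u/m$ and $m$ further players of weight $(t-u)/m$. Let $x$ be in its core. Form a coalition from the $k-1$ members of $P$ who pay most and the $k+2$ members of $N\setminus P$ who pay most. Its weight is $((k+2)t-3u)/m=s$. Since $x(P)\leq f(u)$,
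\[
f(s)\geq\frac{k-1}{m}\,x(P)+\frac{k+2}{m}\,\bigl(f(t)-x(P)\bigr)\geq\frac{k+2}{m}\,f(t)-\frac3m\,f(u).
\]
As $m\to\infty$, $f(u)$ stays bounded, and we get $f(s)\geq(s/t)f(t)$.
\end{proof}

The third lemma produces two overlapping tight coalitions whose union is not tight. This obstruction to a pmas appears in Solymosi (2022, Example 4). We show that it arises from every elastic function that is not concave-convex.

\begin{lemma}
\label{four}Let $f\in\mathcal{F}$ be elastic but not concave-convex. Then $G(f)$ contains a four-player game with positive weights in which some core-allocation is reached through no pmas, and whose core is not the core of a concave game.
\end{lemma}

\begin{proof}
\emph{Step 1: a peak of the increments.} Let $\tau$ be the supremum of all $\theta\geq 0$ such that $f$ is concave on $(0,\theta)$. Then $f$ is concave on $(0,\tau)$, so $\tau<\infty$ and $f$ is not convex on $(\tau,\infty)$. Hence there is $\theta>\tau$ such that $f$ is neither concave on $(0,\theta)$ nor convex on $(\theta,\infty)$.

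Both failures occur at triples of rational points. Indeed, suppose that the three-point inequality for concavity (convexity) holds at all rational triples of an open interval $I\subseteq(0,\infty)$. The restriction of $f$ to $I\cap\mathbb{Q}$ is then Lipschitz on compact subintervals of $I$, and extends to a continuous concave (convex) function $g$ on $I$. The monotone function $f(t)/t$ agrees with the continuous function $g(t)/t$ on a dense set, so $f=g$ on $I$.

Let $1/\eta$ be a common denominator of the six rational points, and put
\[
F_j:=f(j\eta),\qquad\delta_j:=F_{j+1}-F_j\qquad(j\geq 1).
\]
The two failures give indices $1\leq\alpha<\beta$ with $\delta_\alpha<\delta_{\alpha+1}$ and $\delta_\beta>\delta_{\beta+1}$. Let $\delta$ be the maximum of $\delta_\alpha,\dots,\delta_{\beta+1}$, and let $k$ and $l$ be the first and last indices in this range at which it is attained. Then $2\leq k\leq l$ and
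\[
\delta_{k-1}<\delta_k=\delta=\delta_l>\delta_{l+1}.
\]

\emph{Step 2: a segment in the core.} Take $N=\{1,2,3,4\}$ and
\[
a=\eta\,(1,\ k-1,\ 1,\ l-k+1).
\]
We omit braces and commas in coalitions. For $0\leq\varepsilon\leq\frac12\min\{\delta-\delta_{k-1},\,\delta-\delta_{l+1}\}$ let
\[
x^\varepsilon:=(\delta-\varepsilon,\ \ F_k-\delta+\varepsilon,\ \ \delta-\varepsilon,\ \ F_{l+2}-F_{k+1}+\varepsilon).
\]
Direct computation gives the following slacks, all nonnegative:
\begin{gather*}
e(12)=e(23)=e(N)=0,\qquad e(123)=\varepsilon,\qquad e(2)=\delta-\delta_{k-1}-\varepsilon,\\
e(124)=e(234)=\delta-\delta_{l+1}-\varepsilon,\qquad e(24)=\delta-\delta_{l+1}-2\varepsilon .
\end{gather*}
Since $e$ is subadditive and $e(12)=e(23)=0$, we also have
\[
e(1),\,e(3)\geq e(123),\qquad e(4)\geq e(124),\qquad e(14),\,e(34)\geq e(N).
\]
The coalitions $13$ and $134$ remain. Put $\pi=c(123)/a(123)$ and $\pi'=c(N)/a(N)$. By elasticity, $\pi\geq\pi'$ and
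\begin{align*}
c(12)+c(23)+c(13)&\geq 2\pi\,a(123)=2c(123),\\
c(12)+c(23)+c(134)&\geq\pi\,(a(123)+a_2)+\pi'(a(N)-a_2)\geq c(123)+c(N).
\end{align*}
In each line, the first and last expressions become equal when $c$ is replaced by $x^\varepsilon$. Subtracting, we get $e(13)\geq 2\varepsilon$ and $e(134)\geq\varepsilon$. Thus $x^\varepsilon\in C(N,c)$.

\emph{Step 3: the two failures.} Fix $\varepsilon>0$ in the above range, and suppose that a pmas $y$ reaches $x^\varepsilon$. Then $y_i^S\geq x_i^\varepsilon$ for all $i\in S$, with equality if $S$ is tight. As $12$ and $23$ are tight, monotonicity gives $y_i^{123}\leq x_i^\varepsilon$ for $i=1,2,3$. So $c(123)\leq x^\varepsilon(123)=c(123)-\varepsilon$, a contradiction.

Suppose next that $C(N,c)=C(N,c')$ with $c'$ concave. Then $c'(S)$ is the maximum of $x(S)$ over $C(N,c)$. In particular $c'(12)=c'(23)=F_k$, whereas
\[
c'(123)+c'(2)\geq x^0(123)+x_2^\varepsilon=F_{k+1}+F_k-\delta+\varepsilon=2F_k+\varepsilon .
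\]
This contradicts the concavity of $c'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (i) and let $(N,c)\in G(f)$. The game is balanced because $f$ is elastic. The inequality in (U) is trivial if $a(D)=0$. Otherwise it is Lemma \ref{valley}(i) with $b=a(D)$, $r=a(R)$, $s=a(S)$ and $t=a(N\setminus D)$. Theorems \ref{extend} and \ref{concave} now give (ii) and (iii).

Conversely, each of (ii) and (iii) implies that all games in $G(f)$ are balanced. Then $f$ is elastic by Lemma \ref{elastic}, and concave-convex by Lemma \ref{four}.

The four-player game in the last assertion is that of Lemma \ref{four}. For elastic $f$, the games with at most three players are balanced and subadditive, so Proposition \ref{classes}(ii) and Theorems \ref{extend} and \ref{concave} apply to them.
\end{proof}

We return to the games that motivated the question.

\begin{corollary}
\label{padd}For every $p\neq 0$, every core-allocation of a $p$-additive game is reached through a pmas. The same is true of the inventory games (\ref{saving}) under either policy in (\ref{policies}).
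\end{corollary}

\begin{proof}
Set $f(0)=0$. For $t>0$, take $f(t)=t^{1/p}$ if $p\geq 1$ or $p<0$, and $f(t)=-t^{1/p}$ if $0<p<1$. These functions are elastic and concave-convex, with $\tau=\infty$ for $p>0$ and $\tau=0$ for $p<0$. For (\ref{saving}) take $f(t)=-\kappa t\Lambda(t)$. It is elastic since $\Lambda$ is nondecreasing. It is concave-convex with $\tau=t_0$ for the first policy and $\tau=2t_0$ for the second.
\end{proof}

For $p>0$ the first assertion also follows from Sprumont's theorem, as the games are concave or convex. For $p<0$ that theorem does not apply once there are three non-null players.

The set of allocations reached when $p<0$ is easy to describe. Assume that $n\geq 2$ and all weights are positive, and put $M_j=w(N)-w(N\setminus\{j\})<0$. By convexity of $t^{1/p}$, the marginal cost of $j$ to any nonempty coalition is at most $M_j$. Hence $w(N)-M(N\setminus S)\leq w(S)$ for $S\neq\varnothing$, and
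\[
C(N,w)=\{x\in\mathbb{R}^N:\ x(N)=w(N),\ x_j\geq M_j\text{ for all }j\}.
\]
This simplex is the familiar core of a $1$-concave game (Driessen, 1988; see also Leng et al., 2021). It has dimension $n-1$, and by Corollary \ref{padd} all its points share the pmas property of the modified SOC-rule.

The table below records which properties hold throughout $G(f)$, for $f\in\mathcal{F}$.

\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
& Not & Elastic, not & Elastic and\\
& elastic & concave-convex & concave-convex\\ \hline\hline
Totally balanced & no & yes & yes\\ \hline
Some pmas exists & no & yes & yes\\ \hline
Balanced, whole core reached & no & no & yes\\ \hline
Core of a concave game & no & no & yes\\ \hline
\end{tabular}
\end{center}

\section{\label{scheme}The running minimum scheme}

Formula (\ref{pmas}) involves minima over exponentially many coalitions. For the games of Theorem \ref{main}, a single chain suffices once the players are sorted by their payment per unit of weight. A player of weight zero pays zero in every core-allocation of every subgame and may be deleted, so we assume that all weights are positive.

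\begin{theorem}
\label{sort}Let $f\in\mathcal{F}$ be elastic and concave-convex, and let $(N,c)\in G(f)$ have positive weights. Let $x(N)=c(N)$, and number the players so that $x_1/a_1\geq\dots\geq x_n/a_n$.
\begin{enumerate}
\item[(i)] The vector $x$ is in the core if and only if $e(N\setminus\{j\})\geq 0$ for all $j\in N$ and $e(\{1,\dots,l\})\geq 0$ for $1\leq l<n$.
\item[(ii)] In that case $x$ is reached through the pmas
\[
y_i^T=x_i+\min_{i\leq l\leq n}e(T_l)-\min_{i-1\leq l\leq n}e(T_l),\qquad i\in T\subseteq N .
\]
\end{enumerate}
After sorting, the test in (i) and each vector $y^T$ require $O(n)$ arithmetic operations, comparisons and evaluations of $f$.
\end{theorem}

\begin{proof}
Assume $e(N\setminus\{j\})\geq 0$ for all $j$, that is, $x_j\geq c(N)-c(N\setminus\{j\})$. We claim that
\begin{equation}
\mu(T_k,T)=\min_{k\leq l\leq n}e(T_l)\qquad\text{for all }T\subseteq N,\ 0\leq k\leq n. \label{chain}
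\end{equation}
Let $R$ be maximal under inclusion among the sets attaining $\mu(T_k,T)$. Suppose that $i\in R\setminus T_k$ and $j\in T\setminus R$. Put $r=a(R)$, $b=a_j$ and $t=a(N)-b\geq r$, and let $\Delta$ be as in Lemma \ref{valley}. From $e(R\setminus\{i\})\geq e(R)$ and $e(R\cup\{j\})>e(R)$ we get
\[
x_i\geq f(r)-f(r-a_i)\qquad\text{and}\qquad\Delta(r)>x_j\geq\Delta(t).
\]
In particular $t>r$. Lemma \ref{valley}(ii), with $q=r-a_i$, gives $x_i/a_i\geq\Delta(r)/b>x_j/a_j$, so $i<j$. As this holds for all such pairs, $R=T_l$ for some $l\geq k$. This proves (\ref{chain}).

The conditions in (i) are clearly necessary, and (\ref{chain}) with $T=N$ and $k=0$ shows that they are sufficient. Part (ii) follows from (\ref{chain}) and Theorem \ref{extend}. The slacks involved are computed from partial sums of $a$ and $x$, and the minima in one backward pass.
\end{proof}

The first example applies the scheme to a $p$-additive game. The second has both a concave and a convex part.

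\begin{example}
Example 5.2 of Meca et al. (2007) is the game with $p=-1$ and $a=(1,2,3)$. Measure costs in units of $1/60$. The vector $x=(25,-5,-10)$ is an extreme point of the core, and Theorem \ref{sort} gives the following pmas.
\begin{center}
\small
\begin{tabular}{c||ccccccc}
\hline
$T$ & $1$ & $2$ & $3$ & $12$ & $13$ & $23$ & $123$\\ \hline
$w(T)$ & $60$ & $30$ & $20$ & $20$ & $15$ & $12$ & $10$\\
$e(T)$ & $35$ & $35$ & $30$ & $0$ & $0$ & $27$ & $0$\\
$y^T$ & $60$ & $30$ & $20$ & $(25,-5)$ & $(25,-10)$ & $(22,-10)$ & $(25,-5,-10)$\\ \hline
\end{tabular}
\end{center}
\end{example}

\begin{example}
Let $f$ be continuous and piecewise linear, with $f(0)=0$, slopes $10,9,1,2$ on the first four unit intervals, and slope $3$ afterwards. It is elastic and concave-convex. With five players of weight $1$, the costs by coalition size are $10,19,20,22,25$, so even the four-player subgames are not concave. The core is $\{x:x(N)=25,\ 3\leq x_i\leq 10\text{ for all }i\}$. It is the core of the concave game with costs $10,16,19,22,25$, and all its points are reached through pmas.
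\end{example}

The last three examples show that the two conditions in Theorem \ref{main}(i) are logically independent, and that the boundedness assumption cannot simply be dropped.

\begin{example}
An all-units quantity discount with one price break, $f(t)=P_1t$ for $t<\tau$ and $f(t)=P_2t$ for $t\geq\tau$, where $P_1>P_2$, is elastic and concave-convex. A second break destroys the latter property. Let the unit price be $10$ for $t<2$, $9$ for $2\leq t<4$, and $8$ for $t\geq 4$. With four players of weight $1$, the costs by coalition size are $10,18,27,32$. At the core-allocation $(8,10,8,6)$ the coalitions $12$ and $23$ are tight and $123$ is not, so no pmas reaches it.
\end{example}

\begin{example}
The function $f(t)=t^2$ is concave-convex, with $\tau=0$, but not elastic. The cost game with two players of weight $1$ has an empty core.
\end{example}

\begin{example}
Let $f$ be a nonlinear solution of $f(s+t)=f(s)+f(t)$. It is unbounded on every interval, so it is neither in $\mathcal{F}$ nor elastic. Yet all the games $f(a(S))$ are additive, and so have the properties in (ii) and (iii) of Theorem \ref{main}.
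\end{example}

\section*{References}

\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

Anily S and Haviv M (2010) Cooperation in service systems. Operations Research 58:660-673.

Bando K, Hirai T, Imamura K and Mizutani R (2026) Cores of 3-distant convex games. arXiv:2611.07572.

Driessen TSH (1988) Cooperative Games, Solutions and Applications. Dordrecht: Kluwer.

Frank A (2011) Connections in Combinatorial Optimization. Oxford University Press.

Fujishige S (1984) Structures of polyhedra determined by submodular functions on crossing families. Mathematical Programming 29:125-141.

Get\'{a}n J, Montes J and Rafels C (2014) A note: characterizations of convex games by means of population monotonic allocation schemes. International Journal of Game Theory 43:871-879.

Izquierdo JM and Rafels C (2001) Average monotonic cooperative games. Games and Economic Behavior 36:174-192.

Karsten F, Slikker M and Borm P (2017) Cost allocation rules for elastic single-attribute situations. Naval Research Logistics 64:271-286.

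Leng M, Luo C and Liang L (2021) Multiplayer allocations in the presence of diminishing marginal contributions: cooperative game analysis and applications in management science. Management Science 67:2891-2903.

Meca A, Guardiola LA and Toledo A (2007) $p$-additive games: a class of totally balanced games arising from inventory situations with temporary discounts. TOP 15:322-340. Numbering follows the arXiv version of February 2024.

Meca A, Timmer J, Garc\'{\i}a-Jurado I and Borm P (2004) Inventory games. European Journal of Operational Research 156:127-139.

N\'{u}\~{n}ez M and Rafels C (1998) On extreme points of the core and reduced games. Annals of Operations Research 84:121-133.

\"{O}zen U, Reiman MI and Wang Q (2011) On the core of cooperative queueing games. Operations Research Letters 39:385-389.

Shapley LS (1971) Cores of convex games. International Journal of Game Theory 1:11-26.

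Sharkey WW and Telser LG (1978) Supportable cost functions for the multiproduct firm. Journal of Economic Theory 18:23-37.

Solymosi T (2022) Assignment games with population monotonic allocation schemes. arXiv:2210.17373.

Sprumont Y (1990) Population monotonic allocation schemes for cooperative games with transferable utility. Games and Economic Behavior 2:378-394.

Topkis DM (1978) Minimizing a submodular function on a lattice. Operations Research 26:305-321.

Voorneveld M, Tijs S and Grahn S (2002) Monotonic allocation schemes in clan games. Mathematical Methods of Operations Research 56:439-449.

\end{document}
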